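# Sample Complexity of Factorization Machines with Sparse Feature Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorization machine (FM) assigns weights to feature interactions through a factor matrix with $k$ columns. Feature interaction selection assumes that at most $s$ of these weights are non-zero, in an arbitrary pattern. We determine how many examples this problem requires. For every even order $m$, we show that the column space of the factor matrix has a basis of vectors with $O(s^{1/m})$ non-zero elements, even when the zero weights arise from cancellation. It follows that the noiseless sample complexity is $(1+o(1))\,k\,(m!\,s)^{1/m}$ when $k=o(s^{1/m})$, whatever the number $d$ of features. For ordinary FMs, it is of order $\min\{s,k\sqrt s\}$ for all $d$, $k$, and $s$. With noise, we obtain the minimax rate up to a constant factor for $k\le s^{1/m}$, together with exact selection of the interactions. In contrast, the existing sparse regularizers for FMs, including the $\ell_1$ norm of the interaction weights, need $\Omega(\min\{s,kd\})$ examples even when they are minimized globally at the given rank. The gain from combining sparsity with low rank also disappears for odd orders and for FMs with signed components.

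## 1 Introduction

Factorization machines (FMs) [Ren10] model the weight of the interaction between features $i$ and $j$ as the inner product of two rows of a matrix $P\in\mathbb R^{d\times k}$. An FM thus describes about $d^2/2$ interactions with only $kd$ parameters.

Atarashi, Oyama, and Kurihara [AOK20] argued that FMs should select individual *interactions* rather than whole features, with no restriction on the sparsity pattern. They took the $\ell_1$ norm $\Omega_*$ of the interaction weights as the preferable regularizer and proposed two tractable upper bounds of it, called TI and CS. In one of their experiments, TI usually recovered all 360 true interactions from only 200 examples. This is possible only because low rank and sparsity are used together. They left the theoretical properties of their methods for future work.

The underlying question is how many examples are needed to learn a rank-$k$ FM with $s$ interactions in an unknown pattern. The theory of simultaneously sparse and low-rank matrices answers it when the non-zero elements lie in a small submatrix, or when the factors are assumed to be sparse. These are the kinds of restriction that interaction selection is meant to remove. For general matrices, some restriction is necessary, since the matrices with one non-zero row of $s$ elements have rank one and $s$ degrees of freedom.

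We show that FMs need no such restriction. Positivity forces the column space of $P$ to have a sparse basis. For second-order FMs with $k\le\sqrt s$, this gives the minimax squared error

$$\frac{\sigma^2}{N}\Big(k\sqrt s+\sqrt{ks}\,\log\frac{ed}{\sqrt s}\Big)$$

up to a constant factor, where $N$ is the number of examples and $\sigma^2$ is the noise variance. Without noise and for $k=o(\sqrt s)$, the threshold for identification is $(1+o(1))k\sqrt{2s}$ examples. Both results extend to every even order. We also show that no combination of the regularizers in [AOK20] attains these rates. In sparse linear regression, replacing the number of non-zero weights by their $\ell_1$ norm costs a logarithmic factor. In FMs, it can square the sample complexity.

Section 2 fixes the model. Section 3 presents the structure theorems, and Section 4 derives the sample complexity from them. Section 5 treats the existing regularizers, and Section 6 treats related models. We discuss earlier work in Section 7 and conclude in Section 8. The longer proofs are in Appendix A. Table 1 summarizes the second-order case.

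**Table 1.** Order of the number of noiseless examples for second-order FMs with $k\le\sqrt s$.

| Structure or method used | Examples |
|---|---|
| Low rank only | $kd$ |
| Sparse interactions only | $s$ |
| Low rank and feature selection | $k\min\{d,\sqrt{ks}\}$ |
| Low rank and sparse interactions (Theorem 4) | $k\sqrt s$ |
| $\ell_1$, $\ell_{2,1}$, TI, CS, or $\Omega_*$, with $k\ge k_0$ (Theorem 7) | at least $\min\{s,kd\}$ |

**Notation.** We write $[d]=\{1,\dots,d\}$ and $a_+=\max\{a,0\}$. The rows of $P$ are $p_j$ and its columns are $p_{:,t}$. Matrix norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are element-wise, and $\circ$ is the element-wise product. The number of non-zero elements is $\operatorname{nnz}(\cdot)$. For $J\subseteq[d]$, $\mathbf 1_J$ is its indicator vector and $\mathbb R^J$ is the space of vectors supported on $J$. The order $m$ is fixed. The positive constants $c,C$, and those implicit in $O,\Omega,\asymp$, depend only on $m$.

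## 2 Factorization Machines and Sparse Regularizers

### 2.1 Factorization Machines

The order-$m$ term of an FM [Ren10, BFUI16] is

$$f_w(x)=\sum_{S\subseteq[d],\,|S|=m}w_S\prod_{j\in S}x_j,\qquad w_S=w_S(P)=\sum_{t=1}^k\prod_{j\in S}p_{j,t}.$$

We omit the linear term, as in the synthetic experiments of [AOK20]. For $1\le s\le\binom dm$, we study the class

$$\mathcal F=\{w(P):P\in\mathbb R^{d\times k},\ \operatorname{nnz}(w(P))\le s\}.$$

Let $r$ be the largest integer with $\binom rm\le s$. Then

$$m\le r\le d,\qquad (r/m)^m\le s\le r^m,\qquad m!\,s\le 2r^m, \tag{1}$$

and $r=(1+o(1))(m!\,s)^{1/m}$ as $s\to\infty$.

We observe $y_n=f_{w^*}(x_n)+\sigma\xi_n$ for $n\in[N]$. Here $w^*\in\mathcal F$, and all $x_n\sim\mathcal N(0,I_d)$ and $\xi_n\sim\mathcal N(0,1)$ are independent. Note that $\mathbb E f_v(x)^2=\|v\|_2^2$ for every weight vector $v$.

### 2.2 Sparse Regularizers

For $m=2$, the regularizers considered in [AOK20] are

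$$\|P\|_2^2,\quad \|P\|_1,\quad \|P\|_{2,1}=\sum_j\|p_j\|_2,\quad \|P\|_{2,1}^2,\quad \Omega_{\rm TI}(P)=\sum_{t}\sum_{i<j}|p_{i,t}p_{j,t}|,\quad \Omega_*(P)=\|w(P)\|_1. \tag{2}$$

The fourth is the CS regularizer. The TI regularizer is $\sum_t\|p_{:,t}\|_1^2=2\Omega_{\rm TI}(P)+\|P\|_2^2$.

## 3 Structure of FMs with Sparse Interactions

A weight can vanish by cancellation, so the columns of $P$ may all be dense even when $w(P)$ is sparse. We therefore study the column space $V$ of $P$ instead of the columns themselves.

### 3.1 Sparse Bases of the Column Space

**Theorem 1.** *Let $m$ be even and $\operatorname{nnz}(w(P))\le s$. Then $V$ has a basis of vectors with at most $r$ non-zero elements each. Consequently $P=BM$, where $B\in\mathbb R^{d\times k}$ has at most $r$ non-zero elements per column and $M\in\mathbb R^{k\times k}$.*

The single column $\mathbf 1_{[r]}$ shows that $r$ cannot be lowered. For the proof, define

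$$T(u_1,\dots,u_{m-1})=\sum_{t=1}^k\langle p_{:,t},u_1\rangle\cdots\langle p_{:,t},u_{m-1}\rangle\,p_{:,t}\in V.$$

The multilinear form $F(u_1,\dots,u_m)=\langle T(u_1,\dots,u_{m-1}),u_m\rangle$ is symmetric. For distinct indices, $F(e_{j_1},\dots,e_{j_m})=w_{\{j_1,\dots,j_m\}}$. For a subspace $U\subseteq V$, let

$$J(U)=\bigcup_{g\perp U}\operatorname{supp}T(g,\dots,g).$$

This set shrinks as $U$ grows, and $J(V)=\emptyset$.

**Lemma 2.** *Let $m$ be even and let $U\subseteq V$ be a subspace.*

*(a) $V=U+(V\cap\mathbb R^{J(U)})$.*

*(b) Suppose $U\ne V$, and let $\rho=\min\{\operatorname{nnz}(v):v\in V\setminus U\}$. Then $|J(U)|\ge\rho$ and*

$$|J(U)|\prod_{i=1}^{m-1}(\rho-i)_+\le m!\,\operatorname{nnz}(w(P)).$$

*In particular, $\binom\rho m\le\operatorname{nnz}(w(P))$.*

*Proof.* (a) Let $Z\subseteq V\cap\mathbb R^{J(U)}$ be the span of the vectors $T(g,\dots,g)$ with $g\perp U$. If $g\perp U+Z$, then

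$$0=\langle T(g,\dots,g),g\rangle=\sum_t\langle p_{:,t},g\rangle^m.$$

Since $m$ is even, $g\perp V$. Hence $U+Z=V$.

(b) By (a), some vector of $V\setminus U$ is supported on $J(U)$, so $|J(U)|\ge\rho$.

Fix $j_1\in J(U)$, and choose $g\perp U$ with $F(e_{j_1},g,\dots,g)\ne0$. Suppose that $i<m$ and that distinct indices $j_1,\dots,j_i$ satisfy $F(e_{j_1},\dots,e_{j_i},g,\dots,g)\ne0$. The vector

$$v=T(e_{j_1},\dots,e_{j_i},g,\dots,g)\in V$$

then has $\langle v,g\rangle\ne0$. Thus $v\notin U$, and $\operatorname{nnz}(v)\ge\rho$. So at least $\rho-i$ new indices $j_{i+1}$ satisfy $F(e_{j_1},\dots,e_{j_{i+1}},g,\dots,g)\ne0$.

At $i=m$, we reach an ordered tuple of distinct indices with non-zero weight. The total number of such tuples is $m!\operatorname{nnz}(w(P))$, which gives the inequality. ∎

*Proof of Theorem 1.* Let $U$ be spanned by the vectors of $V$ with at most $r$ non-zero elements. If $U\ne V$, then $\rho\ge r+1$, and Lemma 2 gives $\binom{r+1}m\le s$. This contradicts the definition of $r$. ∎

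### 3.2 Counting the Sparsity Patterns

Listing the $k$ supports in Theorem 1 takes about $kr\log(ed/r)$ bits. This is too many for the optimal rate. The factor $|J(U)|$ in Lemma 2 shows that basis vectors must be much sparser while many features remain to be explained. We use this to obtain a shorter description. Define

$$\Psi=kr+k^{1-1/m}\,r\log\frac{ed}{r}.$$

**Theorem 3.** *Let $m$ be even and $k\le r$. Every $P$ with $\operatorname{nnz}(w(P))\le s$ has at most $4mk^{1-1/m}r$ non-zero rows. Moreover, $\mathcal F$ is covered by at most $e^{C\Psi}$ images of $\mathbb R^{3kr}$ under polynomial maps of degree at most $3m$.*

The proof is in Appendix A.1.

## 4 Sample Complexity of Feature Interaction Selection

Our lower bounds use the following family of FMs. Let $\ell\le k$, $a=\ell+m-2$, and $A_t=[m-2]\cup\{m-2+t\}$ for $t\in[\ell]$. Given $L>0$ and vectors $z_t$ supported on $\{a+1,\dots,d\}$, set

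$$p_{:,t}=L\,\mathbf 1_{A_t}+L^{1-m}z_t\quad(t\in[\ell]), \tag{3}$$

and set the other columns to zero. Then $w_{A_t\cup\{j\}}=z_{t,j}$ for all $j>a$. For fixed $z$, every other weight is $O(L^{-m})$ as $L\to\infty$.

### 4.1 Noiseless Examples

Let $\sigma=0$. We define $N^*$ as the least $N$ such that, for every $w^*\in\mathcal F$, almost surely no other element of $\mathcal F$ fits the $N$ examples. With $N\ge N^*$, minimizing $\operatorname{nnz}(w(P))$ over the FMs that fit the data returns $w^*$, without knowledge of $s$.

**Theorem 4.** *For even $m$ and all $d,k,s$,*

$$k(r-k-m+2)\le N^*\le\min\{s,\,k(r+k)\}+1.$$

*Thus $N^*=(1+o(1))\,k\,(m!\,s)^{1/m}$ when $k/r\to0$. For $m=2$, $N^*\asymp\min\{s,k\sqrt s\}$ for all $d,k,s$.*

*Proof.* We use the dimension theory of semialgebraic sets [BCR98]. The set $\mathcal F$ is semialgebraic. Its dimension is at most $s$, and it is at most $k(r+k)$ by Theorem 1.

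For $w\ne w^*$, the zero set of $f_{w-w^*}$ has dimension at most $d-1$. Hence the set of tuples $(w,x_1,\dots,x_N)$ in which $w\in\mathcal F\setminus\{w^*\}$ fits the examples has dimension at most $\dim\mathcal F+N(d-1)$. If $N>\dim\mathcal F$, this is less than $Nd$. The projection of this set onto $(x_1,\dots,x_N)$ then has measure zero, which proves the upper bound.

For the lower bound, assume $a=k+m-2<r$. Use (3) with $\ell=k$, $L=1$, and all $z_t$ supported on $\{a+1,\dots,r\}$. Only $r$ rows are non-zero, so we obtain an injective polynomial map from $\mathbb R^{k(r-a)}$ into $\mathcal F$.

Let $N<k(r-a)$ and fix the feature vectors. The map from $z$ to the $N$ outputs has locally constant rank outside a null set. Almost every $z$ therefore lies on a fiber of positive dimension. By Fubini's theorem, some $z$ is almost surely not identified.

For the last claim, $N^*$ is non-decreasing in $k$, so we may apply the lower bound with $\min\{k,\lfloor r/2\rfloor\}$ in place of $k$. ∎

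### 4.2 Noisy Examples

The class $\mathcal F$ need not be closed. We call $\hat w\in\mathcal F$ a *least squares estimate* if its residual sum of squares is within $\sigma^2$ of the infimum over $\mathcal F$.

**Theorem 5.** *Let $m$ be even and $k\le r$.*

*(i) If $N\ge C\Psi$, then with probability at least $1-2e^{-\Psi}$, every least squares estimate satisfies*

$$\|\hat w-w^*\|_2^2\le C\sigma^2\Psi/N.$$

*(ii) If $r$ exceeds a constant depending only on $m$, then for every $N$ and every estimator, some $w^*\in\mathcal F$ satisfies*

$$\Pr\big(\|\hat w-w^*\|_2^2\ge c\,\sigma^2\Psi/N\big)\ge1/2.$$

The proofs are in Appendices A.2 and A.3. No assumption on the pattern, conditioning, or incoherence of $P$ is made. The proof of (i) also bounds the in-sample squared prediction error by $C\sigma^2\Psi/N$ for arbitrary fixed feature vectors, including sparse ones.

For $m=2$, the remaining range $k>r$ is settled up to a logarithmic factor. Part (ii) with $k=r$ gives the lower bound $c\sigma^2s/N$. Covering $\mathcal F$ by coordinate subspaces in the proof of (i) gives the same upper bound as in (i), with $\Psi$ replaced by $s\log(ed^2/s)$.

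A second sample turns estimation into exact selection.

**Corollary 6.** *Under the assumptions of Theorem 5(i), there is an estimator $\tilde w$ based on $2N$ examples such that*

$$\max_S|\tilde w_S-w^*_S|\le C\sigma\sqrt{(\log d)/N}$$

*with probability at least $1-2e^{-\Psi}-1/d$. On this event, thresholding $\tilde w$ selects exactly the true interactions, provided that every non-zero weight exceeds twice this bound in absolute value.*

*Proof.* Compute $\hat w$ from the first $N$ examples. Condition on the event in Theorem 5(i), and put $v=w^*-\hat w$. For a new example, $(y-f_{\hat w}(x))\prod_{j\in S}x_j$ has mean $v_S$. By Cauchy–Schwarz and the moment inequality (6) in Appendix A.2, its second moment is at most $\sigma^2+9^m\|v\|_2^2\le C\sigma^2$.

Split the other $N$ examples into $\lceil8(m+1)\log d\rceil$ blocks of nearly equal size. This is possible because $\Psi\ge\log(ed)$. By the inequalities of Chebyshev and Hoeffding, the median of the block means is within $C\sigma\sqrt{(\log d)/N}$ of $v_S$, except with probability $d^{-m-1}$. Add this median to $\hat w_S$, and take a union bound over $S$. ∎

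## 5 Limits of the Existing Regularizers

We now return to $m=2$ and $\sigma=0$. We give the regularizers (2) the rank bound $k$ and a global optimizer:

$$\min_{P\in\mathbb R^{d\times k}}\Omega(P)\quad\text{subject to}\quad f_{w(P)}(x_n)=y_n\ \ (n\in[N]). \tag{4}$$

**Theorem 7.** *There are absolute constants $c,k_0>0$ with the following property. If $k_0\le k\le r$, then there exists $w^*\in\mathcal F$ such that, whenever*

$$N\le c\min\{s,kd\},$$

*the following holds with probability at least $0.9$. For every non-zero nonnegative combination $\Omega$ of the regularizers (2), no solution $P$ of (4) has $w(P)=w^*$.*

The proof is in Appendix A.4. For fixed $k\ge k_0$ and $d\ge s$, these regularizers therefore need $\Omega(s)$ examples, whereas $O(\sqrt s)$ suffice.

The true model in the proof is block diagonal, with one large block and many blocks of size two. Attaching many weak interactions to the small blocks imitates part of the large block on the training set, at a lower cost. For TI and $\Omega_*$, all non-zero weights can be taken equal to one. The example then has the same form as the synthetic models of [AOK20], but with unequal block sizes.

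## 6 Extensions to Related Models

### 6.1 Odd Orders and Signed Components

Lemma 2 uses positivity once, and it cannot be dispensed with. A *signed* FM has weights $w_S=\sum_t\epsilon_t\prod_{j\in S}p_{j,t}$ with $\epsilon_t\in\{-1,1\}$, as in convex FMs [BFU15]. We define $N^*$ for such models as before.

**Proposition 8.** *Suppose that $m\ge3$ is odd, or that $m\ge2$ and signs are allowed. If $m\le k\le d$ and $d\ge4m$, then*

$$\min\{s,\,kd/(8m)\}\le N^*\le\min\{s,kd\}+1.$$

*Proof.* The upper bound follows from the dimension argument in Theorem 4.

For the lower bound, take $\ell=\lfloor k/m\rfloor$ and $a,A_t,z_t$ as in Section 4. Each weight of the single column $\mathbf 1_{A_t}+\theta z_t$ is a polynomial in $\theta$ of degree at most $m$ with no constant term. Its linear coefficient is $z_{t,j}$ for $S=A_t\cup\{j\}$ and is zero for all other $S$.

By Vandermonde interpolation, a linear combination of the cases $\theta=1,\dots,m$ isolates this coefficient. The coefficients of the combination can be absorbed into the columns, using signs if $m$ is even. Hence every choice of weights on the sets $A_t\cup\{j\}$, with zeros elsewhere, is realized exactly with $k$ columns. There are $\ell(d-a)\ge kd/(8m)$ such sets. The class thus contains a linear space of dimension $\min\{s,\ell(d-a)\}$. ∎

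### 6.2 All-subsets Model

The all-subsets model [BFUI16] uses the weights $w_S(P)$ for every $S\subseteq[d]$.

**Corollary 9.** *If at most $s$ weights with $|S|\ge2$ are non-zero, then $V$ has a basis of vectors with at most $1+\log_2(s+1)$ non-zero elements each. For this class, $N^*\le k\,(k+1+\log_2(s+1))+1$.*

*Proof.* The number $\rho$ in Lemma 2 does not depend on $m$. Summing the last inequality of the lemma over even $m\ge2$ gives $2^{\rho-1}-1\le s$. The proofs of Theorem 1 and of the upper bound in Theorem 4 now apply. ∎

## 7 Related Work

Richard, Savalle, and Vayatis [RSV12] estimated matrices that are both element-wise sparse and low-rank by combining the $\ell_1$ and trace norms. Subsequent work on optimal rates and sample sizes places the non-zero elements in a few rows or in a small submatrix [OJF+15, YMB14, BR15, FGJR19]. For FMs, that assumption amounts to feature selection. Richard, Obozinski, and Vert [ROV14] and McRae, Romberg, and Davenport [MRD21] instead assume sparse factors and analyze atomic norms for rank-one targets. We know of no earlier matching bounds for arbitrary element-wise patterns with growing rank.

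Oymak et al. [OJF+15] proved that convex combinations of norms do no better than the best single norm. Theorem 7 establishes a barrier of the same form for non-convex regularizers of $P$ under a rank constraint.

The closest structural results come from complexity theory. A rank-$k$ matrix of size $\nu\times\nu$ with non-zero diagonal has $\Omega(\nu^2/k)$ non-zero elements [CPR00; GRW16, Lemma 3]. This gives the bound on non-zero rows in Theorem 3 for $m=2$. Combined with the submatrix theory, it yields the weaker count $k^{3/2}\sqrt s$ in Table 1, which has the correct order only for bounded $k$. Golovnev, Regev, and Weinstein [GRW16] count sparse low-rank matrices through sparse bases. They observe that a general sparse matrix has no such basis, and they pass to a principal submatrix that has one. Theorem 1 shows that positivity gives a sparse basis for the whole column space, in every even order and with the exact sparsity.

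The statistical steps use established tools. These are sign-pattern counting [War68, GJ95], Dudley's probabilistic packing argument [Dud78], the small-ball method [Men15], the median of means [LM19], and Fano's inequality.

## 8 Conclusion

We have determined the sample complexity of feature interaction selection in second-order FMs, and in all even orders when $k\le s^{1/m}$. No restriction on the sparsity pattern is needed, because a sparse FM always has a sparse basis. The existing regularizers do not attain this complexity in the worst case.

Two questions remain open. For even $m\ge4$, our upper and lower bounds do not match when $k\gg s^{1/m}$. Also, our estimators are not polynomial-time. Already for $k=1$ and $m=2$, the problem is a form of sparse phase retrieval, where a computational gap is suspected [MRD21].

## A Proofs

### A.1 Parametrization of the Class

*Proof of Theorem 3.* Assume $P\ne0$, and let $h=\dim V\le k$. Start from $U_0=\{0\}$. For $t\in[h]$, let $b_t$ be a sparsest vector in $V\setminus U_{t-1}$, and put $U_t=U_{t-1}+\mathbb Rb_t$.

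Let $J_t=J(U_{t-1})$ and $\nu_t=|J_t|$. Then $J_1\supseteq\dots\supseteq J_h\supsetneq J_{h+1}=\emptyset$. By Lemma 2(a), $J_1$ is the set of non-zero rows of $P$. Lemma 2(b) and (1) give

$$\operatorname{nnz}(b_t)\le r,\qquad \operatorname{nnz}(b_t)\le m+\alpha_t,\quad\text{where }\alpha_t=r\,(2r/\nu_t)^{1/(m-1)}. \tag{5}$$

**Number of rows.** Write $\nu=\nu_1$, and let $\tau$ be the last index with $\nu_\tau>\nu/2$. By Lemma 2(a) for $U_\tau$, the supports of $b_1,\dots,b_\tau$ cover $J_1\setminus J_{\tau+1}$. Therefore

$$\nu/2\le km+kr\,(4r/\nu)^{1/(m-1)}.$$

One of the two terms on the right is at least $\nu/4$. So either $\nu\le4km$ or $\nu\le4k^{1-1/m}r$. As $k\le r$, both cases give $\nu\le\bar\nu:=4mk^{1-1/m}r$.

**Polynomial maps.** Let $K_t=J_u$, where $u$ is the first index with $\lfloor\log_2\nu_u\rfloor=\lfloor\log_2\nu_t\rfloor$. The sets $K_t$ are nested, $J_t\subseteq K_t$, and $|K_t|<2\nu_t$.

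By Lemma 2(a), there is a vector $v_t=\sum_{u\le t}\gamma_{u,t}b_u$ with $\gamma_{t,t}=1$ that is supported on $J_t$. The vectors $v_t$ form a basis of $V$. Put $b'_u=\mathbf 1_{K_u}\circ b_u$ and $S_u=\operatorname{supp}b'_u$. Since $K_t\subseteq K_u$ for $u\le t$,

$$v_t=\mathbf 1_{K_t}\circ\sum_{u\le t}\gamma_{u,t}b'_u.$$

Hence $P=(E\circ(B'\Gamma))M$. Here $E$ has columns $\mathbf 1_{K_t}$, $B'$ has columns $b'_t$, $\Gamma\in\mathbb R^{h\times h}$, and $M\in\mathbb R^{h\times k}$.

Call $(K_t,S_t)_{t\le h}$ the *template*. For a fixed template, $w(P)$ is a polynomial of degree at most $3m$ in at most $kr+2k^2\le3kr$ variables.

**Number of templates.** We choose the template in four steps.

1. There are at most $(\bar\nu+1)^k=e^{O(kr)}$ choices of $(\nu_1,\dots,\nu_h)$. These determine all the sizes $|K_t|$.
2. There are at most $(ed/\nu)^\nu$ choices of $K_1$. The function $\nu\log(ed/\nu)$ increases on $(0,d]$, so this is at most $(ed/r)^{\bar\nu}$.
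3. Each further distinct $K_t$ is a subset of the previous one. The sizes of the distinct sets lie in distinct dyadic ranges and sum to at most $4\nu$. This gives at most $2^{4\bar\nu}$ choices.
4. It remains to choose each $S_t\subseteq K_t$. If $\nu_t\le2r$, there are at most $2^{4r}$ choices. Otherwise, let $y=\nu_t/(2r)>1$. By (5), $S_t$ is the union of a set of size at most $m$ and a set of size at most $\alpha_t=ry^{-1/(m-1)}$. The logarithm of the number of choices is at most
$$m\log(2\nu_t+1)+\alpha_t\log\frac{2e\nu_t}{\alpha_t}=O(r)+ry^{-1/(m-1)}\log\big(4ey^{m/(m-1)}\big)=O(r).$$

The product of these counts is $e^{O(\Psi)}$. ∎

### A.2 Upper Bound on the Estimation Error

We use three published results.

- **Sign patterns** [War68; Alo95]. If $Q\ge D$, then $Q$ real polynomials of degree at most $\delta$ in $D$ variables take at most $(8e\delta Q/D)^D$ sign patterns in $\{-,0,+\}^Q$.
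- **Moments** [OD14, Chapter 9]. For $x\sim\mathcal N(0,I_d)$ and every weight vector $v$,
$$\mathbb Ef_v(x)^4\le9^m\|v\|_2^4. \tag{6}$$
- **Uniform convergence** [Ver18, Chapter 8, with the bounded differences inequality]. Consider a class of sets of VC dimension at most $D$. If $N\ge CD/\varepsilon^2$, then all empirical frequencies are within $\varepsilon$ of their probabilities, except with probability $e^{-c\varepsilon^2N}$.

*Proof of Theorem 5(i).* Let $\mathcal G=\mathcal F-\mathcal F$. By Theorem 3, there is an integer $D$ with $\Psi\le D\le C\Psi$ such that $\mathcal G$ is covered by at most $e^D$ polynomial images of $\mathbb R^D$ of degree at most $3m$. Thus any $Q\ge D$ polynomials in $v$ of degree at most two take at most

$$(\kappa Q/D)^D,\qquad \kappa=48e^2m, \tag{7}$$

sign patterns on $\mathcal G$. Write $Xv=(f_v(x_n))_{n\in[N]}$.

**Prediction error.** Fix the feature vectors, and let $\mathcal T=\{Xv/\|Xv\|_2:v\in\mathcal G,\ Xv\ne0\}$. Suppose that $\mathcal T$ contains $M$ points at pairwise distance at least $\varepsilon$, where $\varepsilon\le2$.

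A random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. By a union bound, some $Q=D+\lceil2\pi\varepsilon^{-1}\log M\rceil$ hyperplanes separate all pairs. Then (7) shows that $y=M^{1/D}$ satisfies

$$y\le\kappa\,(2+2\pi\varepsilon^{-1}\log y)\le C\varepsilon^{-1}\sqrt y.$$

So $M\le(C/\varepsilon)^{2D}$. Dudley's entropy integral and Gaussian concentration [Ver18] give $\sup_{u\in\mathcal T}\langle\xi,u\rangle\le C\sqrt D$ with probability at least $1-e^{-D}$.

For a least squares estimate, $v=\hat w-w^*\in\mathcal G$ satisfies $\|Xv\|_2^2\le2\sigma\langle\xi,Xv\rangle+\sigma^2$. Hence

$$\|Xv\|_2^2\le C\sigma^2D. \tag{8}$$

**From prediction to estimation.** For non-zero $v\in\mathcal G$, consider the set $\{x:f_v(x)^2>\|v\|_2^2/2\}$. By (6) and the Paley–Zygmund inequality, its probability is at least $9^{-m}/4$.

If these sets shatter $Q\ge D$ points, then (7) gives $2^Q\le(\kappa Q/D)^D$. Their VC dimension is therefore $O(D)$. For $N\ge C\Psi$, with probability at least $1-e^{-\Psi}$, every such set contains at least $9^{-m}N/8$ of the feature vectors. On this event,

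$$\|Xv\|_2^2\ge9^{-m}N\|v\|_2^2/16\quad\text{for all }v\in\mathcal G.$$

Combining this with (8) completes the proof. ∎

### A.3 Lower Bound on the Estimation Error

*Proof of Theorem 5(ii).* Use (3) with $\ell=\min\{k,\lfloor r/4\rfloor\}$. For large $r$, we have $\ell\ge k/8$ and $a\le r/2$.

Choose $b$ disjoint groups of $g$ features each in $\{a+1,\dots,d\}$. Let every $z_t$ have exactly one non-zero element, equal to $\delta$, in each group. These models are indexed by $[g]^q$, where $q=\ell b$. We use two choices of the groups.

1. Take $g=4$ and $b=\lfloor(r-a)/4\rfloor$, with all groups inside $[r]$. There are at most $\binom rm\le s$ interactions, and $q\log g\ge ckr$.
2. Take $b=\lfloor r/(4m\ell^{1/m})\rfloor$ and $g=\lfloor(d-a)/b\rfloor\ge\max\{4,3d/r\}$. There are at most $\ell\binom{b+m-1}m\le\ell b^m\le s$ interactions by (1), and $q\log g\ge ck^{1-1/m}r\log(ed/r)$.

For large $r$, both choices have $b\ge8$, since $r/\ell^{1/m}\ge\sqrt r$. At least one of them has $q\log g\ge c\Psi$, and we fix that one.

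A Hamming ball of radius $q/4$ in $[g]^q$ has at most $2^qg^{q/4}\le g^{3q/4}$ points. Hence there is a code $\mathcal C\subseteq[g]^q$ with minimum distance at least $q/4$ and $|\mathcal C|\ge g^{q/4}$.

Set $\delta^2=\sigma^2\log g/(24N)$. For sufficiently large $L$, the weight vectors of distinct codewords satisfy

$$\delta^2q/4\le\|w-w'\|_2^2\le3\delta^2q.$$

The Kullback–Leibler divergence between their sample distributions is

$$N\|w-w'\|_2^2/(2\sigma^2)\le\tfrac1{16}q\log g\le\tfrac14\log|\mathcal C|.$$

Also $\log|\mathcal C|\ge4\log2$. By Fano's inequality, every test misidentifies some codeword with probability at least $1/2$. Rounding an estimator to the nearest model in the code shows that, for this codeword, its squared error is at least $\delta^2q/16\ge c\sigma^2\Psi/N$ with probability at least $1/2$. ∎

### A.4 Failure of the Regularizers

**Lemma 10.** *Let $g$ be a standard Gaussian vector, $j\ge1$ an integer, and $0\preceq H\preceq\lambda I$ with $\operatorname{tr}H\ge4j\lambda>0$. Then $\mathbb E(g^\top Hg)^{-j}\le(2/\operatorname{tr}H)^j$.*

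*Proof.* Put $\mu=\operatorname{tr}H/\lambda$. Concavity of the logarithm gives

$$\mathbb Ee^{-\theta g^\top Hg}=\det(I+2\theta H)^{-1/2}\le(1+2\theta\lambda)^{-\mu/2}.$$

Integrating against $\theta^{j-1}d\theta/(j-1)!$ bounds the moment by $\lambda^{-j}\prod_{i=1}^j(\mu-2i)^{-1}$. Each $\mu-2i$ is at least $\mu/2$. ∎

*Proof of Theorem 7.* Take $k_0=256$, $\ell=\lfloor k/8\rfloor\ge32$, and $b=\lfloor r/2\rfloor$. Partition $[d]$ into the pairs $\{2t-1,2t\}$ for $t\in[\ell]$, a block $B$ of size $b$, and a remainder $Q$. The size $q=|Q|$ satisfies $q\ge d/4\ge\ell$.

Let $L=b$. Let $P^*$ have the columns $L(e_{2t-1}+e_{2t})$ for $t\in[\ell]$ and the column $\mathbf 1_B$, with all other columns zero. It has at most $r$ non-zero rows, so $w^*=w(P^*)\in\mathcal F$.

**Step 1: $P^*$ minimizes every regularizer among all $P$ with $w(P)=w^*$.** The value of $\Omega_*$ is fixed, and $\Omega_{\rm TI}\ge\Omega_*$ with equality at $P^*$.

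Consider a block of $\nu\ge2$ features whose weights all equal $\omega^2$. For each pair in it, $\|p_i\|_2\|p_j\|_2\ge\omega^2$, and so $\|p_i\|_2+\|p_j\|_2\ge2\omega$. Averaging over pairs gives $\sum_i\|p_i\|_2\ge\nu\omega$, and then $\sum_i\|p_i\|_2^2\ge\nu\omega^2$. Both are equalities at $P^*$. Finally, $\|P\|_1\ge\|P\|_{2,1}$ with equality at $P^*$.

It now suffices to find a feasible point of (4) at which all six regularizers are strictly smaller than at $P^*$.

**Step 2: a perturbation that fits the data.** Add $\Delta_t\in\mathbb R^Q$ to the $t$-th pair column, and multiply the column $\mathbf 1_B$ by $1-\eta$. Define

$$u_n=\Big(\frac{x_{n,2t-1}+x_{n,2t}}{\sqrt2}\Big)_{t\in[\ell]},\qquad \beta_n=\sum_{i<j\in B}x_{n,i}x_{n,j}.$$

Let $\Phi\in\mathbb R^{N\times\ell q}$ have rows $u_n\otimes x_{n,Q}$. The vector of outputs changes by

$$\sqrt2L\,\Phi\Delta-2\eta\beta+O(\eta^2+\|\Delta\|_2^2).$$

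Here and below, the constants in the remainder terms may depend on the data. Suppose that $\Phi$ has full row rank. The implicit function theorem, applied with $\Delta$ in the row space of $\Phi$, gives a curve

$$\Delta(\eta)=\sqrt2\,\eta\,\Phi^+\beta/L+O(\eta^2)$$

along which all outputs are exactly unchanged.

**Step 3: the perturbation is small.** Let $\delta_n$ be the distance from the $n$-th row of $\Phi$ to the span of the other rows. The negative second moment identity [TV10] states that $\|\Phi^+\|_2^2=\sum_n\delta_n^{-2}$ when $\Phi$ has full row rank.

Since $N\le ckd\le64c\,\ell q$, we may assume $N\le\ell q/2$. Condition on the other rows, and let $\Pi$ be the projection onto their orthogonal complement. Write $u=u_n$ and $x=x_{n,Q}$. Then

$$\delta_n^2=x^\top H_ux,\qquad H_u=(u\otimes I)^\top\Pi\,(u\otimes I),\qquad 0\preceq H_u\preceq\|u\|_2^2I.$$

Moreover, $\operatorname{tr}H_u=u^\top Ru$, where $R=\sum_{j\in Q}(I\otimes e_j)^\top\Pi\,(I\otimes e_j)$. This matrix satisfies $0\preceq R\preceq qI$ and $\operatorname{tr}R=\operatorname{rank}\Pi\ge\ell q/2\ge16q$. Lemma 10 gives

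$$\mathbb E(u^\top Ru)^{-j}\le(4/(\ell q))^j\quad\text{for }j\le4.$$

Let $\mathcal E_n$ be the event $u^\top Ru\ge4\|u\|_2^2$. Applying Lemma 10 to $x$ on this event yields

$$\mathbb E[\delta_n^{-2}\mathbf 1_{\mathcal E_n}]\le\mathbb E[2/(u^\top Ru)]\le8/(\ell q).$$

By the inequalities of Markov and Cauchy–Schwarz,

$$\Pr(\mathcal E_n^c)\le16\,(\mathbb E\|u\|_2^8)^{1/2}\big(\mathbb E(u^\top Ru)^{-4}\big)^{1/2}\le C/q^2.$$

As $N\le64cq^2$, the event $\mathcal E=\bigcap_n\mathcal E_n$ has probability at least $0.95$ for small $c$. On $\mathcal E$, almost surely every $\delta_n$ is positive, so $\Phi$ has full row rank.

The $\beta_n$ are independent of each other and of $(\Phi,\mathcal E)$. They have mean zero and variance at most $b^2/2$. Hence

$$\mathbb E\big[\|\Phi^+\beta\|_2^2\,\mathbf 1_{\mathcal E}\big]\le4b^2N/(\ell q).$$

By Markov's inequality, with probability at least $0.9$,

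$$\|\Phi^+\beta\|_1\le\sqrt{\ell q}\,\|\Phi^+\beta\|_2\le9b\sqrt N.$$

Since $N\le cs\le9cb^2$, for small $c$ we have $\gamma:=\|\Delta'(0)\|_1\le b^2/(4L)$.

**Step 4: every regularizer decreases.** Along the curve, the right derivatives at $\eta=0$ are

$$\Omega_{\rm TI}:\ 2L\gamma-b(b-1)<0,\qquad \|P\|_1:\ \gamma-b<0,\qquad \|P\|_2^2:\ -2b<0.$$

The inequalities $\Omega_*\le\Omega_{\rm TI}$ and $\|P\|_{2,1}\le\|P\|_1$ are equalities at $P^*$. So $\Omega_*$, $\|P\|_{2,1}$, and $\|P\|_{2,1}^2$ also decrease. A sufficiently small $\eta>0$ gives the required feasible point.

The choice $L=b$ was used only for $\|P\|_1$, $\|P\|_{2,1}$, and $\|P\|_{2,1}^2$. For the other regularizers, the proof also works with $L=1$. ∎
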